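\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\title{Exact deep belief networks of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smirnov showed by a fixed-point argument that sigmoid belief networks with finite parameters and exponentially many layers represent all strictly positive distributions on \(\{-1,1\}^n\). We replace the exponential bound by one that follows the complexity of the target. If a program with \(m\) binary registers samples \(\mu\) in \(T\) steps, then every proper mixture of \(\mu\) with the uniform law is represented exactly at width \(m+4\) and depth \(O(T+m)\). This characterizes the size of exact representation up to a polynomial, and gives linear depth for positive Bayesian networks of bounded in-degree. Our proof is constructive, as Smirnov asked: for any strictly positive target, solving \(n\) linear systems yields an exact network of width \(n\).
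\end{abstract}

\maketitle

\section{Main results}\label{intro}
Write \(Q_d=\{-1,1\}^d\) and \(\sigma(t)=1/(1+e^{-t})\). A \emph{unit} with input \(z\in Q_d\) takes the value \(1\) with probability \(\sigma(U(z))\), and \(-1\) otherwise. Its \emph{field}
\[
U(z)=b+\sum_j w_jz_j
\]
has finite real \emph{parameters} \(b,w_j\). A \emph{sigmoid belief network} is a sequence of layers of units. The top layer has no input, and every other layer takes the layer above it as input. Given this input, the units of a layer are independent. The network \emph{represents} the law of its bottom layer. Its \emph{depth} is the number of layers, and its \emph{width} is the size of the largest one.

We describe a unit by its \emph{odds}, the numbers \(e^{2w_j}\) and \(e^{U(-1,\ldots,-1)}\). They determine the parameters, and the transition probabilities are rational functions of them.
\smallskip

Answering a question of Sutskever and Hinton \cite{SH}, Smirnov \cite{Smirnov} proved that width \(n+1\) and depth \(3(2^n-1)+1\) suffice to represent any strictly positive distribution on \(Q_n\) exactly. His argument adjusts one parameter for each of the \(2^n-1\) free probabilities, so it needs an exponentially large network however simple the target is. It rests on Brouwer's theorem, and he asked for a constructive proof. We give such a proof, and bound the network by the cost of sampling.
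\smallskip

To measure this cost, consider a \emph{program} with \(m\ge n\) binary registers, initially equal to \(-1\). A \emph{gate} applies an arbitrary Markov kernel to at most two registers. Zero entries are allowed, so biased coins and Boolean operations are gates. A program is a finite sequence of steps of two kinds:
\begin{itemize}
\item a \emph{round} applies at most \(q\) gates to disjoint sets of registers, and costs \(1\);
\item a \emph{logistic step} overwrites a register by a unit whose input is \(d\) other registers, and costs \(d+1\).
\end{itemize}
Here \(1\le q\le m\), and \(q=1\) gives a sequential program. The \emph{length} is the total cost. The program \emph{generates} the final law of its first \(n\) registers. Let \(u\) be the uniform law on \(Q_n\). All implied constants in this paper are absolute.

\begin{theorem}\label{main}
Let \(\pi\) be a strictly positive distribution on \(Q_n\).
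\begin{enumerate}[label=\textup{(\alph*)}]
\item A network of width \(n\) and depth \(2(2^n-1)\) represents \(\pi\) exactly.
\item Suppose that
\begin{equation}\label{mixture}
\pi=(1-\eta)\mu+\eta u,\qquad 0<\eta<1,
\end{equation}
where \(\mu\) is generated by a program of length \(T\) with \(m\) registers and at most \(q\) gates per round. Then a network of width at most \(m+4q\) and depth \(O(T+m)\) represents \(\pi\) exactly. If there are no logistic steps, each unit has at most six nonzero weights, and all parameters have absolute value
\[
O\Bigl(n+\log\frac{T+m}{\eta}\Bigr).
\]
\end{enumerate}
In \textup{(a)}, and in \textup{(b)} without logistic steps, the odds are obtained by finitely many arithmetic operations and comparisons from the data, namely from \(\pi\) in \textup{(a)}, and from \(\eta\) and the program in \textup{(b)}. For rational data the odds are rational, and are computed exactly in time polynomial in the bit length of the data \textup{(}with \(m\) written in unary\textup{)}.
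\end{theorem}

Every strictly positive \(\pi\) has the form \eqref{mixture} for all small \(\eta\), and the bounds on width and depth do not involve \(\eta\). For many standard models, a cheap decomposition can be written down, and the uniform law disappears from the statement.

\begin{corollary}\label{models}
The following distributions are represented exactly.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Any marginal of a Bayesian network on \(m\) binary nodes with strictly positive tables, in which node \(i\) has \(k_i\) parents: at width \(m+O(1)\) and depth \(O(\sum_i2^{k_i})\).
\item Any marginal of \(m\) units joined along an arbitrary acyclic graph with \(E\) edges: at width \(m+O(1)\) and depth \(O(m+E)\).
\item Any strictly positive law on \(Q_n\) whose conditionals \(\mathbb P(X_i=1\mid X_1,\ldots,X_{i-1})\) are dyadic rationals, with binary digits computed by fan-in-two Boolean circuits of total size \(S\), outputs included: at width and depth \(O(S+n)\).
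\end{enumerate}
\end{corollary}

For example, a strictly positive Markov chain on \(n\) bits needs only \(O(n)\) layers of width \(n+O(1)\).

Up to polynomial overhead, mixtures of the form \eqref{mixture} account for all exact networks. Call \(\mu\) \emph{\((m,L)\)-approximable} if it is a limit of laws represented by networks of width at most \(m\) and depth at most \(L\).

\begin{theorem}\label{limit}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(\mu\) is \((m,L)\)-approximable, then for every \(\eta\in(0,1)\) the law \((1-\eta)\mu+\eta u\) is represented exactly at width \(O(m)\) and depth \(O(m^4L)\).
\item If \(\pi\) is represented exactly at width \(m\) and depth \(L\), then \eqref{mixture} holds for some \(\eta\) and some \((O(m),O(m^2L))\)-approximable \(\mu\).
\end{enumerate}
\end{theorem}

We do not know whether (i) extends to \(\eta=0\) when \(\mu\) is strictly positive.
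\smallskip

The terms \(n\) and \(\log(1/\eta)\) in Theorem~\ref{main}(b) are unavoidable. If each unit has at most six nonzero weights and the parameters are bounded by \(B\), the probabilities of two neighboring points of \(Q_n\) have ratio at most \(e^{7B}\). When \(\mu\) is a point mass, one such ratio exceeds \(2^n(1-\eta)/\eta\).
\smallskip

A small network has far fewer parameters than the \(2^n-1\) equations it must satisfy, so its errors have to cancel identically. We arrange that an error resets a flag bit to a fixed law, independently of the data. A last pass over the output then turns every state in which the flag has this law into exactly \(u\).
\smallskip

In \S\,\ref{tuning}, we realize any strictly positive Markov kernel by solving linear systems. In \S\,\ref{flags}, we use flags to make all the gates of a program strictly positive. The two constructions are combined in \S\,\ref{proof}, and \S\,\ref{rest} derives the other two statements.
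\smallskip

The model is due to Neal \cite{Neal}. After the approximation theorem of \cite{SH}, Le Roux and Bengio \cite{LB} and Mont\'ufar and Ay \cite{MA} reached width \(n\) and depth of order \(2^n/n\), and Merkh and Mont\'ufar \cite{MM} treated Markov kernels. These are approximation results, and we have not tried to match their depth in Theorem~\ref{main}(a). Efficient representation by Boltzmann machines is studied in \cite{MCPZ,RD}. Computation with noisy gates goes back to von Neumann \cite{vN}, whose method makes the error small but does not remove it. We borrow the idea of sharing from \cite{SH}, and its one-layer form from \cite{LB}. Our use of inverse noise and signed weights is akin to probabilistic error cancellation \cite{TBG}, which recovers expectations; here the samples themselves must have the right law. We know of no earlier polynomial bound for exact representation of the classes in Corollary~\ref{models} by layered networks.

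\section{Tuning}\label{tuning}
A \emph{block} is a sequence of layers placed below a given input \(x\in Q_r\). The input does not count towards its width or depth. Its \emph{kernel} is the conditional law of its last layer given \(x\). For \(r=0\), a block is a network.

An \emph{\(\varepsilon\)-copy} of a bit \(z\) is the unit with field \(\sigma^{-1}(1-\varepsilon)z\). Its kernel \(N\) flips \(z\) with probability \(\varepsilon<1/2\). For matrices, let \(\|\cdot\|\) be the largest \(\ell^1\)-norm of a row. The rows of \(N^{-1}\) sum to one, and
\[
\|N^{-1}-I\|=(1-2\varepsilon)^{-1}-1.
\]
Suppose that \(\widetilde K\) is obtained from a Markov kernel \(K\) by composing with at most \(k\) factors \(N^{-1}\), each acting on one input or output bit. Then the rows of \(\widetilde K\) sum to one, and
\begin{equation}\label{inverse}
\|\widetilde K-K\|\le(1-2\varepsilon)^{-k}-1\le4k\varepsilon
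\qquad\text{if }k\varepsilon\le1/4.
\end{equation}

\begin{lemma}\label{block}
Let \(r\ge0\), \(s\ge1\) and \(a=r+s\). Let \(K\) be a Markov kernel from \(Q_r\) to \(Q_s\) with all entries at least \(\kappa>0\). Then \(K\) is the kernel of a block of width at most \(a\) and depth
\[
\ell=2^{r+1}(2^s-1),
\]
with parameters \(O(a^2+a\log(1/\kappa))\). The odds are obtained from \(K\) and \(\kappa\) by arithmetic operations and comparisons. For rational data, this takes polynomial time if \(r=0\) or \(a\le6\).
\end{lemma}

\begin{proof}
Note that \(\kappa\le1/2\). Put
\[
\tau=\frac\kappa\ell,\qquad \lambda=1-\tau,\qquad
\delta=\frac{\tau\kappa^3}{2000},\qquad \varepsilon=\frac{\delta}{a\ell}.
\]
We produce the output bits \(Y_1,\ldots,Y_s\) in \(s\) stages, stage \(i\) having \(2^{r+i}\) layers. The input bits and the finished output bits are carried along by \(\varepsilon\)-copies. The input bits are omitted from the very last layer.

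Let \(K_i\) be the marginal of \(K\) on the first \(i\) outputs, and let \(\ell_i\) be the number of layers after stage \(i\). Apply \(N^{-\ell_i}\) to each output of \(K_i\), and call the result \(\widetilde K_i\). By \eqref{inverse},
\begin{equation}\label{close}
\|\widetilde K_i-K_i\|\le4\delta.
\end{equation}
We ensure inductively that, given the input \(x\), the law of \((Y_1,\ldots,Y_i)\) at the end of stage \(i\) is \(\widetilde K_i(\cdot\mid x)\). This is vacuous for \(i=0\), and \(\widetilde K_s=K\).

\step{Step 1: build the stage.}
Fix \(i\), and put \(d=r+i-1\), \(M=2^d\) and \(Y=Y_i\). Let \(Z\in Q_d\) be the current value of the copied bits. List \(Q_d\) as \(z_1,\ldots,z_M\). For \(z_t=(x,y)\in Q_r\times Q_{i-1}\), define
\[
\rho_t=K_{i-1}(y\mid x),\qquad
h_t=\frac{K_i(y,1\mid x)-K_i(y,-1\mid x)}{\rho_t},\qquad
p_t=\frac{h_t+\lambda^M}{\lambda^{M-t}+\lambda^M}.
\]
We have \(\rho_t\ge\kappa\), \(|h_t|\le1-2\kappa\) and \(\lambda^M\ge1-\kappa\). Hence
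\[
\kappa/2\le p_t\le1-\kappa/2.
\]
For \(t=1,\ldots,M\), add two layers. In the first, the \emph{tuning} layer, the new value \(Y'\) of \(Y\) depends on \(Y\) alone, and
\[
\E[Y'\mid Y]=\lambda Y+v_t.
\]
For \(t=1\), read \(Y\) as the constant \(-1\). This rule is a Markov kernel whenever \(|v_t|\le\tau\). If \(|v_t|\le\tau/2\), it is a unit with parameters \(O(\log(1/\tau))\).

In the second, the \emph{sharing} layer, the new value of \(Y\) has field
\[
\sigma^{-1}(p_t)-w\operatorname{dist}(Z,z_t)+(d+1)w\,\frac{Y+1}2,
\qquad e^w=\frac2{\kappa\varepsilon}.
\]
The Hamming distance is affine in \(Z\), so this is a unit. Its transition probabilities are within \(\varepsilon\) of those of the following \emph{ideal} rule: if \(Z=z_t\) and \(Y=-1\), change \(Y\) to \(1\) with probability \(p_t\); otherwise keep \(Y\).

Only \(v=(v_1,\ldots,v_M)\) remains to be chosen.

\step{Step 2: solve the ideal stage.}
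Freeze \(Z\) at \(z_t\), and use the ideal rules. Then only the \(t\)th sharing acts, and it sends the mean \(\xi\) of \(Y\) to \((1-p_t)\xi+p_t\). Write \(S_t=\sum_{j\le t}\lambda^{M-j}v_j\). The final mean of \(Y\) is
\[
(1-p_t)(S_t-\lambda^M)+p_t\lambda^{M-t}+S_M-S_t=h_t+(Av)_t,
\qquad (Av)_t:=S_M-p_tS_t.
\]
The equation for \(t=M\) gives \(|S_M|\le2\kappa^{-1}\|Av\|_\infty\). The others then give \(|S_t|\le5\kappa^{-2}\|Av\|_\infty\). Taking differences and using \(\lambda^M\ge1/2\), we get
\begin{equation}\label{triangular}
\|v\|_\infty\le20\kappa^{-2}\|Av\|_\infty.
\end{equation}

\step{Step 3: compare with the true stage.}
For \(z_t=(x,y)\) and \(\|v\|_\infty\le\tau\), let
\[
F(v)_t=\E\bigl[Y\,\one\{(Y_1,\ldots,Y_{i-1})=y\}\bigm|\text{input }x\bigr],
\]
evaluated at the end of the true stage. The map \(F\) is \emph{affine}. Indeed, the copies never read \(Y\), so the law of the trajectory of \(Z\) does not depend on \(v\). Given this trajectory, each layer acts on the mean of the binary variable \(Y\) by an affine map. The slopes of these maps do not involve \(v\), and \(v_t\) occurs only as one intercept.

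Put \(F^0(v)_t=\rho_t(h_t+(Av)_t)\). Couple the true stage to an ideal stage in which \(Z\) is frozen at the original input \(x\) together with the value of \((Y_1,\ldots,Y_{i-1})\) at the start of the stage. The two agree unless an input bit was miscopied earlier, or a copy or a sharing errs during this stage. This has probability at most \(a\ell\varepsilon=\delta\), so the expectations differ by at most \(2\delta\). The ideal expectation is \(\widetilde K_{i-1}(y\mid x)(h_t+(Av)_t)\), and its second factor lies in \([-1,1]\). By \eqref{close},
\[
\|F(v)-F^0(v)\|_\infty\le6\delta\qquad\text{for }\|v\|_\infty\le\tau.
\]

\step{Step 4: solve the true stage.}
Evaluating the last bound at \(v\) and \(-v\) shows that the linear parts of \(F\) and \(F^0\) differ in norm by at most \(6\delta/\tau\le\kappa^3/40\). With \eqref{triangular} and \(\rho_t\ge\kappa\), this shows that the linear part \(F'\) of \(F\) satisfies
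\[
\|F'v\|_\infty\ge\frac{\kappa^3}{40}\|v\|_\infty.
\]
Let \(g_t=\widetilde K_i(y,1\mid x)-\widetilde K_i(y,-1\mid x)\). By \eqref{close} and Step 3, \(\|g-F(0)\|_\infty\le10\delta\). The linear system \(F'v=g-F(0)\) therefore has a unique solution, and
\[
\|v\|_\infty\le400\,\delta/\kappa^3=\tau/5.
\]
Choose this \(v\). At the end of the stage, the probabilities of \((y,1)\) and \((y,-1)\) have the required difference. They also have the required sum, because the \(2M\) layers of copies turn \(\widetilde K_{i-1}\) into the marginal of \(\widetilde K_i\) on its first \(i-1\) outputs. This completes the induction.
\smallskip

The bound on the parameters follows from \(\ell\le2^{a+1}\) and the choice of \(\tau,\varepsilon,w\). The coefficients of \(F\) come from multiplying the transition matrices of the layers, so all odds are found by arithmetic and linear elimination. If \(a\le6\), the number of operations is bounded. If \(r=0\), stage \(i\) starts from the known law \(\widetilde K_{i-1}\), so it can be computed independently of the other stages. It involves products of \(O(2^s)\) matrices of order at most \(2^s\), whose entries have polynomial bit length, and one linear system. As \(K\) has \(2^s\) entries, the time is polynomial.
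\end{proof}

\section{Flags}\label{flags}
Lemma~\ref{block} does not apply to the gates of a program, since they may have zero entries. We now remove the zeros. In a \emph{\(\kappa\)-positive program}, the registers start independently, taking each value with probability at least \(\kappa\). Its gates act on at most three registers, and all their entries are at least \(\kappa\).

\begin{lemma}\label{positive}
In the setting of Theorem~\ref{main}\textup{(b)}, \(\pi\) is generated by a \(\kappa\)-positive program with \(m+q\) registers, length \(O(T+m)\) and at most \(q\) gates per round, where
\[
\log\frac1\kappa=O\Bigl(n+\log\frac{T+m}\eta\Bigr).
\]
It has the same logistic steps as the given program. For each register, the first and last operations involving it are gates, and no two consecutive operations involving it are logistic steps.
\end{lemma}

\begin{proof}
Call the \(m\) original registers the \emph{data}, and start them uniformly at random. Begin the program with \(m\) gates that reset them to \(-1\). After each logistic step, insert an identity gate on each of the \(d+1\) registers involved. The resulting program still generates \(\mu\), and has length \(O(T+m)\). Let \(J_0\) be its number of gates, and put
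\[
J=J_0+2q-1,\qquad \alpha=\frac\eta{2J},\qquad \gamma=3^{-n-1}.
\]
Give a bit the signed weight
\[
\chi(1)=1,\qquad\chi(-1)=-\gamma.
\]
For \(-\gamma<t<1\), let \(\varphi_t\) be the law of a bit under which \(\chi\) has mean \(t\):
\[
\varphi_t(1)=\frac{t+\gamma}{1+\gamma},\qquad\varphi_t(-1)=\frac{1-t}{1+\gamma}.
\]
Add \(q\) registers \(F_1,\ldots,F_q\), the \emph{flags}, each with initial law \(\varphi_{1-\alpha}\).

\step{Step 1: make the gates positive.}
Assign distinct flags to the gates of each round. Replace a gate \(G\) on \(k\le2\) data registers by the following gate on these registers and its flag:
\[
G^+(y,g\mid x,f)=(1-\alpha)\,G(y\mid x)\,\one\{g=f\}+\alpha\,2^{-k}\varphi_0(g).
\]
Its entries are at least \(\alpha\gamma/8\). Since \(\chi\) has mean zero under \(\varphi_0\),
\[
\sum_g\chi(g)\,G^+(y,g\mid x,f)=(1-\alpha)\,\chi(f)\,G(y\mid x).
\]
Consider the signed measure
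\[
x\longmapsto\E\bigl[\chi(F_1)\cdots\chi(F_q)\,\one\{\text{data}=x\}\bigr].
\]
It starts as \((1-\alpha)^q\) times the uniform law. By the last identity, \(G^+\) acts on it as \((1-\alpha)G\). A logistic step ignores the flags, and acts on it by its own kernel. So this measure ends as \((1-\alpha)^{q+J_0}\) times the final law of the program without flags.

\step{Step 2: merge the flags.}
For \(i=2,\ldots,q\), apply a gate to \((F_1,F_i)\) which redraws \(F_1\) from \(\varphi_t\), where
\[
t=(1-\alpha)\chi(F_1)\chi(F_i),
\]
and redraws \(F_i\) uniformly and independently. Since \(-(1-\alpha)\gamma\le t\le1-\alpha\), its entries are at least \(\alpha\gamma/4\). The conditional mean of the new \(\chi(F_1)\) is \(t\). Let \(X\) be the first \(n\) data registers, and let \(F\) be the value of \(F_1\) after all the merges. Then
\begin{equation}\label{signed}
\E\bigl[\chi(F)\,\one\{X=x\}\bigr]=c\,\mu(x),\qquad c=(1-\alpha)^J\ge1-\eta/2.
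\end{equation}

\step{Step 3: remove the signs.}
Put \(\theta=(1-\eta)/c\). Then \(\theta>0\) and \(1-\theta\ge\eta/2\). Define
\begin{equation}\label{readout}
R(y\mid x,f)=2^{-n}+\theta\chi(f)\bigl(\one\{y=x\}-2^{-n}\bigr).
\end{equation}
By \eqref{signed},
\[
\E\,R(y\mid X,F)=2^{-n}+\theta c\bigl(\mu(y)-2^{-n}\bigr)=\pi(y).
\]
It remains to carry out \(R\) by positive gates.

\step{Step 4: rewrite the output one bit at a time.}
For \(1\le j\le n+1\), put
\[
r_j(f)=3^{j-1}\frac{\theta\chi(f)}{1-\theta\chi(f)},\qquad
\psi(g)=\varphi_0(g)\bigl(1-\theta\chi(g)\bigr).
\]
Then \(\psi\) is a probability law, \(\psi\ge\gamma\eta/4\), and \(\sum_g\psi(g)r_j(g)=0\). For bits \(x,y,f\), define a law of \(g\) by
\[
\Lambda(g\mid x,y,f)=
\begin{cases}
\frac23\one\{g=f\}+\frac13\psi(g),&y=x,\\[1mm]
\psi(g),&y\ne x.
\end{cases}
\]
It satisfies
\begin{equation}\label{doubling}
\sum_g\Lambda(g\mid x,y,f)\,r_{j+1}(g)=2r_j(f)\,\one\{y=x\}.
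\end{equation}
For \(j=1,\ldots,n\), apply to the \(j\)th data register and the flag \(F\) the gate
\[
H_j(y,g\mid x,f)=\frac{1+r_{j+1}(g)}{2(1+r_j(f))}\,\Lambda(g\mid x,y,f).
\]
Its rows sum to one by \eqref{doubling}. For all \(j\le n+1\) we have \(r_j\ge-3^n\gamma=-1/3\), and for \(j\le n\) we have \(1+r_j\le2\cdot3^{n-1}/\eta\). Hence the entries of \(H_j\) are at least \(\gamma^2\eta^2/8\).

Suppose that the flag equals \(f\) just before \(H_j\). We claim that \(H_j,\ldots,H_n\) turn \((x_j,\ldots,x_n)\) into \((y_j,\ldots,y_n)\) with probability
\[
\frac{2^{-(n-j+1)}+r_j(f)\,\one\{y_i=x_i\text{ for all }i\ge j\}}{1+r_j(f)}.
\]
For \(j=n+1\), this expression equals \(1\). To pass from \(j+1\) to \(j\), multiply by \(H_j(y_j,g\mid x_j,f)\), cancel \(1+r_{j+1}(g)\), and sum over \(g\) using \eqref{doubling}. This proves the claim. For \(j=1\), the expression is \eqref{readout}, because \(1/(1+r_1(f))=1-\theta\chi(f)\).
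\smallskip

Thus the new program generates \(\pi\), and it is \(\kappa\)-positive with \(\kappa=\alpha\eta\gamma^2/8\). Since \(J=O(m(T+m))\), the bound on \(\kappa\) follows. Steps 2 and 4 add \(q-1+n\le2m\) rounds. The last assertion of the lemma holds for the data because of the inserted gates. It holds for the flags because each of them meets a gate and none meets a logistic step.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}
Part (a) is Lemma~\ref{block} with \(r=0\), \(s=n\) and \(\kappa=\min_x\pi(x)\).
\smallskip

For (b), take the program of Lemma~\ref{positive}. We first fix the layout of the network. The top layer holds the initial registers. A gate on \(k\le3\) registers is allotted a block as in Lemma~\ref{block} with \(r=s=k\). This block has width at most \(k+3\), and its depth depends only on \(k\). The blocks of one round run side by side. A logistic step takes one layer. Any register that is not being rewritten is carried by \(\varepsilon\)-copies. In the last layer, we keep only the first \(n\) registers. The width is at most
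\[
(m+q)+3q=m+4q,
\]
and the depth is a number \(D=O(T+m)\) that does not depend on the parameters. Now choose
\[
\varepsilon=\frac\kappa{48D}.
\]

The operations involving a given register divide its history into \emph{waiting periods}, including one before the first operation and one after the last. If the register is an input of a logistic step, its copy in that layer belongs to the period after the step. This is legitimate because the copy and the logistic unit are independent given the previous layer. A waiting period of \(t\le D\) layers applies \(N^t\) to the register.

By Lemma~\ref{positive}, each waiting period has a gate at one end at least. Choose such a gate, and compose it with \(N^{-t}\) on the corresponding input or output. A gate \(H\) borders at most six periods. By \eqref{inverse}, the resulting matrix \(\widetilde H\) has row sums one, and
\[
\|\widetilde H-H\|\le24D\varepsilon=\kappa/2.
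\]
So \(\widetilde H\) is a Markov kernel with entries at least \(\kappa/2\). Use Lemma~\ref{block} to realize \(\widetilde H\) in the block allotted to \(H\).

Matrices acting on disjoint sets of registers commute. Therefore, in the product of all the kernels, each \(N^t\) cancels against its own \(N^{-t}\). What remains is the program of Lemma~\ref{positive}, and the network represents \(\pi\).

Suppose that there are no logistic steps. Every unit is then a top unit, a copy, or a unit of a block with \(a\le6\). It has at most six nonzero weights, and its parameters are \(O(\log(D/\kappa))\), which is the stated bound. The matrices \(\widetilde H\) are given by the rational formulas above, and the exponents in these formulas are polynomial in \(T+m\). For rational data, they are thus computed in polynomial time, and Lemma~\ref{block} does the rest. \qed

\section{Proofs of Corollary~\ref{models} and Theorem~\ref{limit}}\label{rest}
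All programs in this section have \(q=1\). Coins, copying, negation and conjunction are gates. Hence any kernel on a bounded number of registers takes \(O(1)\) gates and \(O(1)\) reusable scratch registers. We need two more constructions.

\step{Extracting the uniform part.}
Let binary nodes \(X_1,X_2,\ldots\) be drawn in order, and let \(\pi\) be the law of \(n\) of them, the \emph{visible} nodes. Suppose that each visible node satisfies
\begin{equation}\label{peel}
\mathbb P(X_i=1\mid X_1,\ldots,X_{i-1})=\frac{\zeta_i}2+(1-\zeta_i)\,p_i(X_1,\ldots,X_{i-1}),
\end{equation}
where \(\zeta_i\in(0,1)\) is a constant and \(0\le p_i\le1\). To draw it, toss an independent coin \(C_i\) with heads probability \(\zeta_i\). On heads, let \(X_i\) be a fresh fair bit; on tails, use \(p_i\).

All \(n\) coins show heads with probability \(\eta=\prod_i\zeta_i\), and the visible nodes are then uniform. So \eqref{mixture} holds, with \(\mu\) the visible law conditioned on at least one tail. The conditioning affects only the coins, which can still be drawn in order with one bit of memory. Until the first tail, the heads probability depends only on \(i\); afterwards, it is \(\zeta_i\). Thus, to generate \(\mu\), it suffices to sample the \(p_i\) and the conditionals of the other nodes, at an extra cost of \(O(n)\) gates and \(O(1)\) registers.

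\step{Reading a table.}
A bit whose bias is an arbitrary function of \(k\) registers can be drawn with \(O(2^k)\) gates and \(O(1)\) scratch registers, leaving the \(k\) registers unchanged. We use unary iteration \cite{Babbush} with conditionally clean registers \cite{KG}, and include the argument, in \(0/1\) notation.

Split the registers into \(z'\) and \(z''\), of lengths \(\lceil k/2\rceil\) and \(j=\lfloor k/2\rfloor\). Do the following for each possible value \(a\) of \(z'\). Store \(c_0=\one\{z'=a\}\) in a scratch register, and add \(a\) to \(z'\) modulo two. Name the first \(j\) registers of \(z'\) as \(c_1,\ldots,c_j\); they are all zero if \(c_0=1\). Traverse the binary tree of height \(j\) depth first. Whenever an edge at level \(i\) with label \(e\) is crossed, in either direction, add \(c_{i-1}\one\{z''_i=e\}\) to \(c_i\) modulo two. At the leaf \(b\), if \(c_0=c_j=1\), draw the output with the bias prescribed for \((a,b)\). This condition holds exactly when the original registers were \((a,b)\). The two crossings of each edge cancel, so adding \(a\) once more restores \(z'\). The total cost is \(2^{\lceil k/2\rceil}O(k+2^j)=O(2^k)\).

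\begin{proof}[Proof of Corollary~\ref{models}]
In each case we verify \eqref{peel} and sample \(p_i\). Theorem~\ref{main}(b) then gives the result.

(i) The tables are strictly positive, so \eqref{peel} holds for small \(\zeta_i\), with \(p_i\) a function of the parents of node \(i\). Reading all the tables costs \(O(\sum_i2^{k_i})\).

(ii) A node that is not visible takes one logistic step. For a visible node with field \(U=b+\sum_{j\le d}w_jz_j\), put \(B=|b|+\sum_j|w_j|\). Choose \(\zeta\) so small that
\[
\beta:=\frac{\zeta}{2(1-\zeta)}\le e^{-B}.
\]
Draw \(Y\) by a logistic step with field \(U\), and then flip it with probability
\[
\beta e^{-YU}=\bigl(\beta e^B\bigr)\,e^{-Yb-|b|}\prod_{j\le d}e^{-Yw_jz_j-|w_j|}.
\]
Each factor lies in \((0,1]\) and depends on at most two registers. The flip is therefore decided by a conjunction of \(d+2\) coins, at cost \(O(d+1)\). Since \(\sigma(U)e^{-U}=1-\sigma(U)\), the resulting bit equals \(1\) with probability
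\[
\sigma(U)-\beta\bigl(1-\sigma(U)\bigr)+\beta\sigma(U)=\frac{\sigma(U)-\zeta/2}{1-\zeta}.
\]
This is the function \(p_i\) required in \eqref{peel}.

(iii) Write the \(i\)th conditional as \(g/2^b\), padding so that the number of digits \(b\) is at least two. Strict positivity gives \(1\le g\le2^b-1\). So \eqref{peel} holds with
\[
\zeta_i=2^{1-b},\qquad p_i=\frac{g-1}{2^b-2}.
\]
Compute \(g\), draw a uniform integer from \(\{1,\ldots,2^b-2\}\), and test whether it is less than \(g\). The digits of this integer are fair bits conditioned not to be all equal, so they can be drawn in order with bounded memory. In total, we use \(O(S+n)\) gates and registers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
(i) Take a sequence of networks whose laws converge to \(\mu\). Pass to a subsequence in which the layer sizes are constant and each field converges in \([-\infty,\infty]\) at each input. The represented law is a polynomial in the transition probabilities of the units, so the limiting probabilities generate \(\mu\).

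Fix a unit, with fields \(U_k\) on \(Q_d\), \(d\le m\). Let \(P_+,P_-,P_0\) be the sets of inputs where the limit is \(+\infty\), \(-\infty\), or finite. Restriction of affine functions to \(P_0\) has a linear right inverse on its image. Applying it to \(U_k|_{P_0}\) gives affine functions \(V_k\) that agree with \(U_k\) on \(P_0\) and converge to an affine function \(V\). For large \(k\), the affine function \(g=U_k-V_k\) satisfies
\[
g\ge1\text{ on }P_+,\qquad g=0\text{ on }P_0,\qquad g\le-1\text{ on }P_-.
\]
We now use the standard bound on threshold weights; compare \cite{Muroga}. These conditions define a nonempty polyhedron of affine functions. It contains no line, since \(Q_d\) affinely spans \(\mathbb R^d\), and so it has a vertex. By Cramer's rule, a positive multiple of this vertex has integer coefficients of absolute value at most \((d+1)!\). Take this multiple as \(g\).

To find the sign of \(g\), add its positive terms and its negative terms separately, one binary column at a time. Keep only the two carries and the result of the comparison so far. There are \(O(m\log2m)\) columns. Each takes \(O(m)\) conditional increments of a counter with \(O(\log2m)\) bits. Altogether we use \(O(m^2\log^22m)=O(m^3)\) gates and \(O(m)\) scratch registers.

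The limiting unit is now simulated by a logistic step with field \(V\), whose result is overwritten by the sign of \(g\) whenever \(g\ne0\). There are at most \(mL\) units, and only two layers need to be stored at once. So \(\mu\) is generated by a program with \(O(m)\) registers and length \(O(m^4L)\). Apply Theorem~\ref{main}(b).

(ii) Apply the construction in the proof of Corollary~\ref{models}(ii) to the given network, again storing two layers at once. It gives \eqref{mixture}, with \(\mu\) generated by a program with \(2m+O(1)\) registers and length \(O(m^2L)\). Perturb each gate to a strictly positive kernel, and realize that kernel by Lemma~\ref{block}. Keep the logistic steps, carry the waiting registers by \(\varepsilon\)-copies, and start each register at \(-1\) with probability \(1-\varepsilon\). These networks have width \(O(m)\) and depth \(O(m^2L)\). As \(\varepsilon\) and the perturbations tend to zero, their laws converge to \(\mu\).
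\end{proof}

\begin{thebibliography}{99}

\bibitem{Babbush}
R.~Babbush, C.~Gidney, D.~W.~Berry, N.~Wiebe, J.~McClean, A.~Paler, A.~Fowler, and H.~Neven.
Encoding electronic spectra in quantum circuits with linear T complexity.
arXiv:1805.03662, 2018.

\bibitem{KG}
T.~Khattar and C.~Gidney.
Rise of conditionally clean ancillae for efficient quantum circuit constructions.
arXiv:2407.17966, 2024.

\bibitem{LB}
N.~Le~Roux and Y.~Bengio.
Deep belief networks are compact universal approximators.
\emph{Neural Computation}, 22(8):2192--2207, 2010.

\bibitem{MCPZ}
J.~Martens, A.~Chattopadhyay, T.~Pitassi, and R.~Zemel.
On the representational efficiency of restricted Boltzmann machines.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{MM}
T.~Merkh and G.~Mont\'ufar.
Stochastic feedforward neural networks: Universal approximation.
In \emph{Mathematical Aspects of Deep Learning}, pages 267--313. Cambridge University Press, 2022.

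\bibitem{MA}
G.~Mont\'ufar and N.~Ay.
Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines.
\emph{Neural Computation}, 23(5):1306--1319, 2011.

\bibitem{Muroga}
S.~Muroga.
\emph{Threshold Logic and Its Applications}.
Wiley, 1971.

\bibitem{Neal}
R.~Neal.
Connectionist learning of belief networks.
\emph{Artificial Intelligence}, 56(1):71--113, 1992.

\bibitem{RD}
T.~Reinhart and G.~De~les~Coves.
Going deep, reaching further: What can Boltzmann machines efficiently represent?
arXiv:2610.39731, 2026.

\bibitem{Smirnov}
G.~Smirnov.
Deep belief networks are exact.
arXiv:2609.05572, 2026.

\bibitem{SH}
I.~Sutskever and G.~Hinton.
Deep, narrow sigmoid belief networks are universal approximators.
\emph{Neural Computation}, 20(11):2629--2636, 2008.

\bibitem{TBG}
K.~Temme, S.~Bravyi, and J.~M.~Gambetta.
Error mitigation for short-depth quantum circuits.
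\emph{Physical Review Letters}, 119:180509, 2017.

\bibitem{vN}
J.~von~Neumann.
Probabilistic logics and the synthesis of reliable organisms from unreliable components.
In \emph{Automata Studies}, pages 43--98. Princeton University Press, 1956.

\end{thebibliography}

\end{document}
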